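# THE OPTIMAL SPEED-UP FROM RANDOM SCENARIOS IN QUASICONCAVE MAXIMIN DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

We consider the problem $\max_{x\in X}\min_{y\in Y}S(x,y)$, where $X\subset\mathbb R^d$ is compact and convex, $|Y|=m$, and $S$ is upper semicontinuous and quasiconcave in $x$. Tran Quoc Chien's semistochastic decomposition adds one worst and one random scenario to the master problem in each iteration. With uniform sampling and a lexicographic rule for the master problem, it stops after $O(m^{d/(d+1)})$ expected iterations when the ratio of the initial gap to the tolerance is bounded. No method using worst scenarios and scenarios of its own choice achieves a smaller order, even for concave payoffs of known value with unrestricted Lipschitz constants. Either kind of scenario alone, and any deterministic use of both, needs order $m$ calls in the worst case.

## 1. INTRODUCTION

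The problem

$$s^*=\max_{x\in X}f(x),\qquad f(x)=\min_{y\in Y}S(x,y),\tag{1}$$

is commonly solved by replacing the scenario set $Y$ with a small subset. Cutting-set methods build this subset from worst scenarios (Blankenship and Falk [1], Mutapcic and Boyd [2]). The scenario approach draws it at random (Calafiore and Campi [3]). The semistochastic scheme of Tran Quoc Chien [4] does both in every iteration.

The termination proof in [4] waits until the random scenarios form a net of $Y$. When $|Y|=m$, however, the worst scenarios alone force termination within $m$ iterations. This leaves two questions. Do the random scenarios shorten the computation? Could another method make better use of them?

We answer both for payoffs that are quasiconcave in $x\in\mathbb R^d$. Section 2 proves the bound $O(m^{d/(d+1)})$ for the scheme with a lexicographic master rule, at a fixed ratio of initial gap to tolerance. Section 3 contains the main result, a matching lower bound for all randomized methods. For concave payoffs with $S\le 0=s^*$, it determines the optimal expected number of oracle calls up to an additive 1 and a factor that tends to 1 as $d\to\infty$. Section 4 modifies the master problem so that the precision costs only an additive logarithm. It also shows that for affine payoffs the exponent drops to $1/2$, and it treats Lipschitz dependence on a continuous parameter $y$.

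The known fast methods rely on other assumptions. For concave payoffs the centre-of-gravity method [5] needs $O(d\ln(B/\varepsilon))$ subproblems, where $B$ is the oscillation of $f$. Our concave hard instances therefore necessarily have very large Lipschitz constants. Without numerical assumptions, no bound in terms of $d$ alone holds even for deterministic exact linear programming with a separation oracle [6, Proposition 1.1]. Clarkson's reweighting algorithm [7] takes $O(d\ln m)$ rounds, but each round examines all constraints, whereas the subproblem here supplies only one. We know of no earlier bound in the present model that is sublinear in $m$ and free of conditioning assumptions.

Several tools are borrowed. Lemma 1 is a form of the Clarkson–Shor counting argument [8], closely related to the bounds on bases with few violated constraints in [9, 10]. The intervals in Section 3 are those of prefix-sum data structures [11, 12], and the comparison with a modified run is a standard lower-bound device (cf. [5, 13]). Section 4 uses weighted majority [14] and the covering of a sampled polytope by simplices, as in [15]. The main new ingredient is Lemma 2, which realizes a prefix-sum structure of depth $d$ by convex sets in $\mathbb R^d$.

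## 2. UPPER BOUND FOR THE SEMISTOCHASTIC SCHEME

Unless stated otherwise, $X\subset\mathbb R^d$ is nonempty, compact and convex, $d\ge1$, $Y=\{1,\dots,m\}$, and each $S(\cdot,y)$ is real-valued, upper semicontinuous and quasiconcave. Thus the sets

$$C_y(t)=\{x\in X:S(x,y)\ge t\}$$

are compact and convex. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\ge s^*-\varepsilon$. A *$p$-sample* of a finite set contains each element independently with probability $p$. We write

$$\mu=m^{d/(d+1)}.$$

Let $v_1,v_2,\dots$ be independent and uniform on $Y$. The following is the scheme of [4], with a particular choice among the approximate master solutions allowed there.

*Initiation:* Fix positive tolerances with $\varepsilon_1+\varepsilon_2<\varepsilon_3$ and a nonempty set $\bar Y\subset Y$.

*Iteration* $i=1,2,\dots$

(i) Compute $s'=\max_{x\in X}\min_{y\in\bar Y}S(x,y)$ and $t=\varepsilon_1\lfloor s'/\varepsilon_1\rfloor$. Let $x^*$ be the lexicographically smallest point of $\bigcap_{y\in\bar Y}C_y(t)$, and let $\bar y$ minimize $S(x^*,\cdot)$ on $\bar Y$. Then

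$$t\le S(x^*,\bar y)\le s'<t+\varepsilon_1.\tag{2}$$

(ii) Obtain any $y^*$ with $S(x^*,y^*)\le f(x^*)+\varepsilon_2$. Stop if $|S(x^*,\bar y)-S(x^*,y^*)|\le\varepsilon_3$. Otherwise add $y^*$ and $v_i$ to $\bar Y$.

On termination $x^*$ is an $(\varepsilon_1+\varepsilon_2+\varepsilon_3)$-solution. Let $s'_1$ be the first master value, and let $L$ be the number of multiples of $\varepsilon_1$ in $(s^*-\varepsilon_1,s'_1]$. Every level $t$ used by the scheme is one of these, and

$$1\le L\le 2+(s_1'-s^*)/\varepsilon_1.$$

Given closed convex sets $C_y\subset X$, $y\in Y$, call $z$ a *corner* if it is the lexicographically smallest point of $X\cap\bigcap_{y\in W}C_y$ for some $W\subset Y$.

**Lemma 1.** Let $R$ be a $p$-sample of $Y$, $0<p\le1$. The expected number of corners that belong to every $C_y$, $y\in R$, is at most $p^{-d}$.

*Proof.* Let $z$ be the corner defined by $W$. The points of $X$ lexicographically smaller than $z$ form a convex set that misses $\bigcap_{y\in W}C_y$. All the sets $C_y$, $y\in W$, contain $z$. Helly's theorem therefore gives a set $B_z\subset W$ with $|B_z|\le d$ that already defines $z$.

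Put $V_z=\{y:z\notin C_y\}$, which is disjoint from $B_z$. If $B_z\subset R$ and $V_z\cap R=\emptyset$, then $z$ is the corner defined by $R$. These events are disjoint for distinct $z$, so

$$1\ge\sum_z p^{|B_z|}\,\mathsf P\{V_z\cap R=\emptyset\}\ge p^d\sum_z\mathsf P\{V_z\cap R=\emptyset\}.\qquad\square$$

**Theorem 1.** The number $T$ of iterations of the scheme satisfies

$$\mathsf E\,T\le 3L^{1/(d+1)}m^{d/(d+1)}.$$

In particular, $\mathsf E\,T\le3\mu$ if $S\le0=s^*$.

*Proof.* We always have $S(x^*,y^*)\le S(x^*,\bar y)+\varepsilon_2$. If the scheme does not stop, it follows from (2) that

$$S(x^*,y^*)<S(x^*,\bar y)-\varepsilon_3<t.$$

Hence $y^*\notin\bar Y$, so $T\le m$. Moreover, no pair $(t,x^*)$ occurs twice.

Put $\kappa=(m/L)^{1/(d+1)}$. The assertion is $\mathsf E\,T\le3m/\kappa$, which is clear if $\kappa\le2$. Otherwise let $\nu$ be an independent Poisson variable with mean $m/(\kappa-1)$. Then $R=\{v_1,\dots,v_\nu\}$ is a $p$-sample with

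$$p=1-e^{-1/(\kappa-1)}\ge1/\kappa.$$

In each iteration $i>\nu$, the point $x^*$ is a corner of the family $C_y(t)$, $y\in Y$, and lies in every $C_y(t)$ with $y\in R$. Applying Lemma 1 at each of the $L$ levels gives

$$\mathsf E\,T\le\frac m{\kappa-1}+L\kappa^d\le\frac{3m}\kappa.$$

Finally, $S\le0=s^*$ implies $s'_1=0$ and $L=1$. $\square$

**Remark 1.** Some rule for choosing $x^*$ is necessary. Let the inequalities $\langle a_y,x\rangle\le1$ describe a regular $m$-gon in the interior of $X\subset\mathbb R^2$. Put $S(x,y)=\min\{0,w(1-\langle a_y,x\rangle)\}$ with $w$ large. A point just beyond the midpoint of a side not in $\bar Y$ solves the master problem exactly. With such choices, a run started from one scenario takes at least $m/2$ iterations.

**Remark 2.** For concave payoffs we may set all tolerances to zero and take $t=s'$. Apply Lemma 1 to the hypographs of the payoffs in $X\times[s^*,s_1']$, ordered lexicographically by $(-t,x)$. The same proof then gives an exact solution within $3m^{(d+1)/(d+2)}$ expected iterations.

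## 3. LOWER BOUND FOR ARBITRARY METHODS

A *method* knows $X$ and $Y$ and learns about $S$ by two kinds of *calls*.

- An *inspection* names $y\in Y$ and returns the whole function $S(\cdot,y)$.
- A *subproblem call* submits $x\in X$ and returns a minimizer $y$ of $S(x,\cdot)$, together with the whole function $S(\cdot,y)$. The method does not control the choice among several minimizers.

Methods may be adaptive and randomized, and all other computation is free. An iteration of the scheme uses at most two calls.

Let $\mathcal K(d,m)$ be the class of problems in which $X$ is the Euclidean unit ball, each $S(\cdot,y)$ is continuous and concave, and $S\le0=s^*$. The class is invariant under positive scaling of $S$, so we ask for a 1-solution.

The hard problems hide a word. Each constraint describes an interval of its letters, and a subproblem call will reveal at most one letter not disclosed by a random sample of the constraints.

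Fix integers $k,N\ge2$. Put $M=k^d-1$, and let $\Omega=\{1,\dots,N\}^M$ be the set of *words*. For $1\le c\le M$, obtain $a(c)$ from $c$ by replacing its last nonzero digit in base $k$ with zero. Set

$$I_c=\{a(c)+1,\dots,c\}.$$

For a map $\Phi:\Omega\to\mathbb R^d$ and $\omega\in\Omega$ define

$$H_c(\omega)=\operatorname{conv}\{\Phi(u):u\in\Omega,\ u=\omega\text{ on }I_c\},\qquad K_c(\omega)=\bigcap_{j\le c}H_j(\omega).$$

The set $H_c(\omega)$ contains $\Phi(\omega)$ and depends only on the letters of $\omega$ in $I_c$.

**Lemma 2.** There is a map $\Phi:\Omega\to\mathbb R^d$ such that

$$K_c(\omega)\cap K_c(\omega')=\emptyset\quad\text{whenever }\omega_c\ne\omega'_c.\tag{3}$$

*Proof.* Note that (3) forces $\Phi$ to be injective. Since the sets $K_c$ decrease with $c$, we may assume that $c$ is the first position at which $\omega$ and $\omega'$ differ.

We use induction on $d$ and construct $\Phi$ with a parameter $\eta>0$. There are finitely many triples $(\omega,\omega',c)$, so it suffices to prove (3) for each triple and all sufficiently small $\eta$. Constants in $O(\cdot)$ do not depend on $\eta$.

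For $d=1$ we have $I_c=\{1,\dots,c\}$. Take $\Phi(u)=\sum_j u_j\eta^j$. Every point of $H_c(\omega)$ equals $\sum_{j\le c}\omega_j\eta^j+O(\eta^{c+1})$, and (3) follows.

Let $d\ge2$ and $q=k^{d-1}$. Fix a map $\Phi'$ for dimension $d-1$, with associated sets $H'_j,K'_j$. For $0\le i<k$, the letters of a word $u$ in positions $iq+1,\dots,iq+q-1$ form a word $u^{(i)}$ for dimension $d-1$. The intervals satisfy

$$I_{iq}=\{1,\dots,iq\}\quad(i\ge1),\qquad I_{iq+j}=iq+I_j\quad(1\le j<q).$$

Choose a unit vector $e\in\mathbb R^{d-1}$ and put

$$z(u)=\sum_{i=0}^{k-1}\eta^{2i}\Phi'(u^{(i)})+\sum_{i=1}^{k-1}\eta^{2i-1}u_{iq}\,e,\qquad \Phi(u)=\bigl(z(u),\|z(u)\|^2\bigr).$$

Let $\pi$ be the projection onto the first $d-1$ coordinates.

If $c=iq$, then $\pi H_c(\omega)$ and $\pi H_c(\omega')$ lie within $O(\eta^{2i})$ of two points at distance at least $\eta^{2i-1}$. They are therefore disjoint for small $\eta$.

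Now let $c=iq+j$ with $1\le j<q$. Let $A$ be the set of words agreeing with $\omega$, and hence with $\omega'$, in the first $iq$ positions. Let $z_0$ be the sum of the terms of $z(\omega)$ of degree less than $2i$ in $\eta$. For some constant $\rho>0$ and all small $\eta$,

$$z(u)-z_0=\eta^{2i}\bigl(\Phi'(u^{(i)})+O(\eta)\bigr)\qquad(u\in A),\tag{4}$$

$$\|z(u)-z_0\|\ge\rho\,\eta^{2i-1}\qquad(u\notin A).\tag{5}$$

To see (5), note that by injectivity of $\Phi'$ the polynomial $z(u)-z_0$ has a nonzero coefficient of degree less than $2i$.

The affine function $h(x)=x_d-2\langle z_0,\pi x\rangle+\|z_0\|^2$ satisfies $h(\Phi(u))=\|z(u)-z_0\|^2$. Suppose that $x\in K_c(\omega)\cap K_c(\omega')$. Then $x\in\operatorname{conv}\Phi(A)$: this set is $H_{iq}(\omega)$ if $i\ge1$, and $A=\Omega$ if $i=0$. By (4), $h(x)=O(\eta^{4i})$.

Fix $l\le j$. Since $x\in H_{iq+l}(\omega)$, we can write $x=\sum\lambda_u\Phi(u)$ as a convex combination over words agreeing with $\omega$ on $iq+I_l$. Then

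$$\sum\lambda_u\|z(u)-z_0\|^2=h(x)=O(\eta^{4i}).$$

By (5) it follows that

$$\sum_{u\notin A}\lambda_u=O(\eta^2),\qquad\sum_{u\notin A}\lambda_u\|z(u)-z_0\|=O(\eta^{2i+1}).$$

Together with (4), this gives

$$\xi:=\eta^{-2i}(\pi x-z_0)=\sum_{u\in A}\lambda_u\Phi'(u^{(i)})+O(\eta).$$

Thus $\xi$ is within $O(\eta)$ of $H'_l(\omega^{(i)})$ for every $l\le j$. The same holds with $\omega'$ in place of $\omega$. If such points $x$ existed for a sequence $\eta\to0$, a cluster point of the corresponding $\xi$ would lie in $K'_j(\omega^{(i)})\cap K'_j(\omega'^{(i)})$. This contradicts the induction hypothesis. $\square$

**Lemma 3.** Let $R$ be a $p$-sample of $\{1,\dots,M\}$, and let $U$ be the number of positions not covered by the intervals $I_c$, $c\in R$. If $0\le n\le k-2$, then

$$\mathsf P\{U\le n\}=1-(1-p^d)^{n+1}\le(n+1)p^d.$$

*Proof.* The case $p=0$ is clear, so let $p>0$. Identify $b\in\{0,\dots,M\}$, through its digits, with a leaf of the $k$-ary tree of depth $d$. Identify $c\in\{1,\dots,M\}$ with the vertex obtained by dropping the trailing zeros of its digit string. Then $b+1\in I_c$ means $a(c)\le b<c$, which holds exactly when $b$ lies in the subtree of a left sibling of $c$.

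For every $c\in R$ delete all its left siblings with their subtrees. The surviving leaves are $M$ and those $b<M$ for which $b+1$ is uncovered. Their number is $U+1$.

Each surviving inner vertex independently keeps $\min\{G,k\}$ children, where $G$ is geometric on $\{1,2,\dots\}$ with parameter $p$. Couple this tree with the branching process with offspring $G$. They coincide up to depth $d$ unless some vertex keeps $k$ children. In that case both have at least $k>n+1$ vertices at depth $d$.

We may therefore compute $\mathsf P\{U+1\le n+1\}$ in the untruncated process. A sum of a geometric number of independent identically distributed geometric variables is geometric, and the parameters multiply. Hence the size of generation $d$ is geometric with parameter $p^d$, which gives the formula. $\square$

**Theorem 2.** Let $d,m\ge1$ and $\gamma>0$. There is a probability distribution on finitely many problems of $\mathcal K(d,m)$, each with a fixed rule for answering subproblem calls, with the following property. For every method and every integer $0\le n\le m$, the probability of returning a 1-solution after at most $n$ calls is at most

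$$(n+1)(n/m)^d+\gamma.\tag{6}$$

*Proof.* Take $k=m+2$ and $N\ge\max\{2,(m+1)/\gamma\}$.

*The problems.* Scale the map of Lemma 2 so that its image lies in the unit ball $X$. By compactness there is $\delta\in(0,1)$ such that (3) also holds for the sets

$$K_c^\delta(\omega)=\{x\in X:\operatorname{dist}(x,H_j(\omega))\le\delta\ \text{ for all } j\le c\}.$$

Define concave functions, called *pieces*, by

$$g_c(x)=-w_c\operatorname{dist}(x,H_c(\omega)),\qquad w_c=(2/\delta)^{M+1-c}.$$

If $x\notin K_c^\delta(\omega)$, then some $j\le c$ has $g_j(x)<-\delta w_c=-2w_{c+1}$. On the other hand, $g_l\ge-2w_{c+1}$ on $X$ for all $l>c$. Consequently,

$$x\notin K^\delta_c(\omega)\ \Longrightarrow\ \min_l g_l(x)<-2,\ \text{and every minimizing index is at most }c.\tag{7}$$

Choose $\omega\in\Omega$ and a map $\sigma:\{1,\dots,M\}\to Y$ uniformly and independently. Put

$$S(x,y)=\min\bigl(\{0\}\cup\{g_c(x):\sigma(c)=y\}\bigr).$$

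Then $f=\min_cg_c$ does not depend on $\sigma$, and $f(\Phi(\omega))=0$. So the problem belongs to $\mathcal K(d,m)$. A subproblem call at $x$ is answered by $\sigma(c(x))$, where $c(x)$ is the least index minimizing $g_c(x)$.

We may fix the random choices of the method and force it to give an output after at most $n$ calls. We also give it additional information. Whenever a call names or returns $y$, the scenario $y$ is *opened*: all pairs $(c,g_c)$ with $\sigma(c)=y$ are shown.

*Generating $\sigma$ during the run.* Let $\theta_1,\dots,\theta_M$ be independent and uniform on $\{1,\dots,m\}$, and independent of $\omega$. Initially no piece is assigned to a scenario. A new scenario is opened in two cases:

- an unopened scenario is inspected;
- a point $x$ is submitted and $c(x)$ is unassigned. We then open a uniformly chosen unopened scenario and assign $c(x)$ to it.

At the $i$th opening, every unassigned piece $c$ with $\theta_c=i$ is also assigned to the new scenario. All other calls are answered from the existing assignments.

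This produces the correct joint law of $\omega$ and the answers. Indeed, condition on $\omega$ and on a history with $i-1$ openings. In the original experiment, the values $\sigma(c)$ of the unassigned pieces are independent and uniform on the unopened scenarios, because $c(x)$ depends only on $x$ and $\omega$. In the new experiment their values $\theta_c$ are independent and uniform on $\{i,\dots,m\}$. The next scenario opened thus has the same law in both. In both, each unassigned piece, other than one causing the opening, joins it independently with probability $1/(m-i+1)$.

The set $R=\{c:\theta_c\le n\}$ is an $(n/m)$-sample independent of $\omega$. Every piece shown in the run either has its index in $R$ or is $c(x)$ for a submitted point $x$.

*One uncovered letter per call.* Condition on $\theta$, on the auxiliary random numbers used to choose unopened scenarios, and on the letters of $\omega$ in $\bigcup_{c\in R}I_c$. This fixes $g_c$ for all $c\in R$. The other letters remain independent and uniform. Suppose that $U\ge n+1$, and let $j_1<\dots<j_{n+1}$ be the first uncovered positions.

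Consider a modified run in which, at call $i$, the index $c(x)$ is replaced by the least minimizer of $g_c(x)$ among $c\le j_i$. Let $x_i$ be the point submitted at call $i$ of this run, or the origin if there is none. Let $x_{n+1}$ be the output.

The point $x_i$ is determined by $\omega_{j_1},\dots,\omega_{j_{i-1}}$. Given these letters, the $N$ values of $\omega_{j_i}$ determine $N$ disjoint sets $K^\delta_{j_i}(\omega)$. Hence, with probability at least $1-(n+1)/N\ge1-\gamma$,

$$x_i\notin K_{j_i}^\delta(\omega)\qquad(i=1,\dots,n+1).$$

On this event, (7) and induction on $i$ show that the modified and true runs coincide. Also $f(x_{n+1})<-2$, so the method fails. Its probability of success is therefore at most $\mathsf P\{U\le n\}+\gamma$, and Lemma 3 gives (6). $\square$

Let $Q(d,m)$ be the infimum, over methods that always return a 1-solution on $\mathcal K(d,m)$, of the worst-case expected number of calls.

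**Corollary 1.** For all $d,m\ge1$,

$$\frac{d+1}{d+2}\,m^{d/(d+1)}-1\ \le\ Q(d,m)\ \le\ \Bigl(1+\frac1d\Bigr)d^{1/(d+1)}\,m^{d/(d+1)}.$$

*Proof.* By (6), more than $n$ calls are made with probability at least $1-((n+1)/\mu)^{d+1}-\gamma$. Sum over $0\le n\le\mu-1$ and let $\gamma\to0$. This gives

$$Q(d,m)\ge\sum_{1\le l\le\mu}\bigl(1-(l/\mu)^{d+1}\bigr)\ge\int_0^\mu\bigl(1-(s/\mu)^{d+1}\bigr)\,ds-1=\frac{d+1}{d+2}\,\mu-1.$$

For the upper bound, inspect all scenarios if $m<d$. Otherwise inspect a $p$-sample with $p=(d/m)^{1/(d+1)}$. Then repeatedly submit the lexicographically smallest common point of the known sets $C_y(0)$, until its value is zero. By Lemma 1 the expected number of calls is at most $pm+p^{-d}$, which is the stated bound. $\square$

By Theorem 1, the scheme started from one scenario, with tolerances of sum at most 1, is thus optimal on $\mathcal K(d,m)$ up to an absolute constant. The next statement shows that it needs both kinds of calls and the randomness.

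**Proposition.** Let $d\ge1$, $0\le n<m$ and $\gamma>0$. Consider methods that make at most $n$ calls and seek a 1-solution on $\mathcal K(d,m)$.

(a) Without inspections, the worst-case probability of success is at most $\gamma$.

(b) Without subproblem calls, it is at most $n/m+\gamma$.

(c) Every deterministic method fails on some problem.

*Proof.* We may take $d=1$, since payoffs may depend on the first coordinate only. Use the pieces from Theorem 2 with $k=m+1$, so that $M=m$. Let $N$ be large and let $\sigma$ be a bijection.

For (a), fix $\sigma$ and repeat the last step of that proof with $R=\emptyset$ and $j_i=i$.

For (b), choose $\sigma$ uniformly. The letter $\omega_m$ affects only $g_m$, which is inspected with probability at most $n/m$. If it is not inspected, the output lies in $K_m^\delta(\omega)$ with probability at most $1/N$, and (7) applies.

For (c), fix $\omega_i$ at call $i$. If this call submits $x$, choose $\omega_i$ so that $x\notin K_i^\delta(\omega)$. By (7) this determines $c(x)\le i$, and we assign that piece to an unused scenario if necessary. If the call inspects an unused scenario, assign to it the first unassigned piece, whose index is at most $i$. After the last call, choose the next letter so that (7) applies to the output. $\square$

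## 4. HIGH PRECISION, AFFINE PAYOFFS AND INFINITE SCENARIO SETS

We now let several restricted master problems share each subproblem call. Let $\mathcal D$ be a finite family of compact subsets of $X\times\mathbb R$, called *cells*. Let $\bar Y$ be the set of known scenarios.

For a cell $D$, consider the points $(x,t)\in D$ with $t\le S(x,y)$ for all $y\in\bar Y$. If there are any, the *proposal* $(x_D,t_D)$ is the one with largest $t$ and then lexicographically smallest $x$. Let $\ell$ be the largest value $S(x,y)$ obtained in a subproblem call so far, initially $-\infty$. A cell is *active* if it has a proposal and $t_D>\ell$. An inactive cell never becomes active again.

*Initiation:* Give every cell weight 1.

*Step:*

(i) Choose a point $x$ lying in $\operatorname{conv}\{x_D:D\in\mathcal A\}$ for every family $\mathcal A$ of active cells that carries more than $d/(d+1)$ of the active weight. Any $d+1$ such families share a cell, so $x$ exists by Helly's theorem.

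(ii) Submit $x$ and receive $y$. Say that $y$ *refutes* an active cell $D$ if $S(x_D,y)<t_D$. Halve the weight of each refuted cell, and update $\bar Y$ and $\ell$.

**Lemma 4.** If a cell is active after $n$ steps and has been refuted $h$ times, then

$$n\le2(d+1)(\ln|\mathcal D|+h).$$

This holds whether or not the subproblems are solved exactly.

*Proof.* By quasiconcavity and the choice of $x$, the active cells with $S(x_D,y)>S(x,y)$ carry at most $d/(d+1)$ of the active weight. Each other active cell is either refuted or satisfies $t_D\le S(x_D,y)\le S(x,y)$, in which case it becomes inactive. So each step multiplies the active weight by at most $1-1/(2d+2)$. Hence $2^{-h}\le|\mathcal D|e^{-n/(2d+2)}$. $\square$

**Theorem 3.** The following bounds hold with absolute constants.

(a) Suppose that $s^*$ is known to lie in $[s_0,s_0+\Lambda\varepsilon]$, where $\Lambda$ is a positive integer, and that subproblems are solved within $\varepsilon/3$. Then an $\varepsilon$-solution can be found with $O\bigl(m^{d/(d+1)}+d\ln(2\Lambda)\bigr)$ expected calls.

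(b) Suppose that every $S(\cdot,y)$ is an affine function on $\mathbb R^d$ and that subproblems are solved exactly. Then an exact solution can be found with $O\bigl(\sqrt{d^3m\ln(2m)}\bigr)$ expected calls.

*Proof.* In both cases we first inspect a $p$-sample $R$.

(a) Use the cells $X\times\{s_0+j\varepsilon/3\}$, $0\le j\le3\Lambda+2$. Stop as soon as the master value $s'$ satisfies $s'-\ell\le2\varepsilon/3$. The submitted point attaining $\ell$ then has $f(x)\ge\ell-\varepsilon/3\ge s^*-\varepsilon$.

Let $t_-$ be the largest of these levels not exceeding $s^*$, and put $t_+=t_-+2\varepsilon/3$. The cell at $t_-$ always has a proposal, so it is inactive only if $\ell\ge t_-$. Since $\ell\le s^*+\varepsilon/3<t_+$, the cell at $t_+$ is inactive only if $s'<t_+$. Until the method stops, one of the two is therefore active.

The refuted proposals at a level $t$ are distinct corners lying in every $C_y(t)$, $y\in R$. By Lemmas 1 and 4, the expected number of calls is at most

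$$pm+1+2(d+1)\bigl(\ln(3\Lambda+3)+2p^{-d}\bigr).$$

Take $p=(d/m)^{1/(d+1)}$, or inspect all scenarios if $m<d$.

(b) A preliminary call at any $x_0$, with answer $y_0$, gives $f(x_0)\le s^*\le\max_XS(\cdot,y_0)$. We can thus fix, independently of $R$, a simplex $\Sigma\subset\mathbb R^{d+1}$ containing $X\times\{s^*\}$. Put

$$\Pi=\{(x,t)\in\Sigma:t\le S(x,y)\text{ for all }y\in R\}.$$

The vertices of $\Pi$ are among at most $V=(m+d+2)^{d+1}$ points that do not depend on $R$. Let $h$ be the largest number of inequalities $t\le S(x,y)$, $y\in Y$, violated by a vertex of $\Pi$. No vertex violates an inequality from $R$, so $\mathsf P\{h>s\}\le Ve^{-ps}$. Integration gives $\mathsf E\,h\le(1+\ln V)/p$.

As cells take the convex hulls of at most $d+2$ vertices of $\Pi$, intersected with $X\times\mathbb R$. There are at most $V^{d+2}$ of them. Continue until no cell is active. If $x^\circ$ is optimal, Carathéodory's theorem puts $(x^\circ,s^*)$ in some cell. This cell always has a proposal with $t_D\ge s^*$, so at the end $\ell=s^*$.

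A scenario that refutes a cell is violated at one of the vertices generating it, and it can refute that cell only once. Each cell is therefore refuted at most $(d+2)h$ times. By Lemma 4, the expected number of calls is at most

$$2+pm+2(d+1)(d+2)\Bigl(\ln V+\frac{1+\ln V}{p}\Bigr).$$

If $d^3\ln(2m)\ge m$, inspect all scenarios. Otherwise $\ln V=O(d\ln(2m))$, and we take $p=\sqrt{d^3\ln(2m)/m}$. $\square$

We can now treat a continuum of scenarios, as in [4].

**Corollary 2.** Fix $d,r\ge1$. Let $X$ be the unit ball of $\mathbb R^d$ and $Y=[0,1]^r$. Consider all $S:X\times Y\to[-1,0]$ that are continuous and quasiconcave in $x$ and 1-Lipschitz in $y$ for the maximum norm. For $0<\varepsilon\le1/4$, the optimal worst-case expected number of calls needed to find an $\varepsilon$-solution is

$$\Theta\bigl(\varepsilon^{-rd/(d+1)}\bigr)$$

for randomized methods, and $\Theta(\varepsilon^{-r})$ for deterministic methods.

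*Proof.* Restrict $Y$ to an $(\varepsilon/6)$-net of size $O(\varepsilon^{-r})$. This raises $f$ by at most $\varepsilon/6$. Inspecting the whole net gives the deterministic upper bound. A subproblem call followed by inspection of the nearest net point solves the restricted subproblem within $\varepsilon/6$. Theorem 3(a) with precision $\varepsilon/2$ then gives the randomized upper bound.

For the lower bounds, divide $Y$ into $m=\lfloor1/(4\varepsilon)\rfloor^r$ equal cubes, of side $\alpha\ge4\varepsilon$. Let $\beta(y)$ be the distance from $y$ to the boundary of its cube. Put $\psi(s)=s/(1-s)$ for $s\le0$. Given $S_0\in\mathcal K(d,m)$ with lower envelope $f_0$, define

$$S(x,y)=\beta(y)\,\psi(S_0(x,j))\qquad\text{for $y$ in the $j$th cube.}$$

Since $\psi$ is increasing with values in $(-1,0]$, this payoff is admissible. We have $f=(\alpha/2)\psi(f_0)$, and the centre of the cube of a worst scenario for $S_0$ is a worst scenario for $S$. Each call to $S$ can thus be simulated by one call to $S_0$. An $\varepsilon$-solution for $S$ has $\psi(f_0(x))\ge-1/2$, so it is a 1-solution for $S_0$. Corollary 1 and part (c) of the Proposition complete the proof. $\square$

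**Remark 3.** The exponent $1/2$ in Theorem 3(b) cannot be lowered. For a fixed $n$, the proof of Theorem 2 works with $k=n+2$. For $d=1$ there are then $n+1$ pieces, and $\sigma$ is injective except with probability at most $(n+1)^2/m$. When it is injective, each payoff is the minimum of zero and two affine functions. Calls to the resulting problem with $2m+1$ affine payoffs can be simulated one for one. So $o(\sqrt m)$ calls do not suffice.

**Remark 4.** One case remains undecided here. For the exact solution of concave problems with unknown value, Theorem 2 and Remark 2 place the optimal exponent between $d/(d+1)$ and $(d+1)/(d+2)$. For $\varepsilon$-solutions, Theorem 3(a) attains the smaller exponent whenever $d\ln(2\Lambda)=O(m^{d/(d+1)})$.
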